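# The Cost of Order in Compositional Sequential Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compositional model of Yu et al. (2024), each past intervention rescales latent features by factors that depend on its label and on the time elapsed. These rescalings commute, so the model can tell "$a$, then $b$" from "$b$, then $a$" only by comparing elapsed times. We ask what this costs over a horizon $T$. To every outcome that depends only on the order of $K$ interventions we attach two integers $m\le h$. With unrestricted effect profiles, representing the outcome takes $\Theta(T^m)$ latent dimensions. A fixed accuracy takes polylogarithmically many, with total coefficient weight $\Theta(\log^hT)$. With exponentially decaying profiles, representation takes $\Theta(T^h)$ dimensions, and even a fixed accuracy takes $T^{1+o(1)}$ dimensions and weight $e^{\Theta(T)}$. The $T^m$ law extends to linear state recursions with non-commuting interventions. As a by-product, we find the order of growth of the constant in non-symmetric polarization.

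## 1 Contribution

The order of treatments can matter long after they end. A drug may work only if another came first, and the latest promotion may override all earlier ones. Yu et al. [1] predict outcomes under unseen treatment sequences by giving each intervention its own module and multiplying the modules. Order dependence is among their motivations. However, they set the inner dimension of their recursion to one, which makes the modules commute.

**Scope.** We determine *how large this commuting model must be in order to express an effect of order*. We measure size both by the latent dimension and by the magnitude of the terms being summed.

**Challenge.** Proposition 2 of [1] shows that $O(T^{K+1})$ dimensions suffice for any target. It gives no lower bound, does not control the coefficients, and does not cover the decay family that [1] also proposes. For two interventions and unrestricted profiles, the question concerns triangular matrices and is classical. For more interventions it concerns tensors, and rearranging the target as a matrix can miss most of the cost.

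**Problem statement.** Interventions $1,\dots,K$, with $K\ge2$, are each applied once, at distinct times. Let $\tau_d\in\{0,\dots,T-1\}$ be the *lag* since intervention $d$, and let $\Omega_T$ be the set of lag vectors with distinct entries. For a fixed unit and outcome history, Eqs. (1)–(2) of [1] give the conditional mean

$$G(\tau)=\sum_{l=1}^r c_l\prod_{d=1}^K\psi_{ld}(\tau_d),$$

where $c_l=\phi_l\beta_l$ is a feature times a unit coefficient. The *dimension* of this model is $r\ge1$. Its *weight* is

$$W=\sum_l|c_l|\prod_d\max_{0\le s<T}|\psi_{ld}(s)|.$$

Let $w(\tau)$ be the word listing the labels by increasing lag. An *order effect* is a real function $f$ of this word, and we write $f(\tau)=f(w(\tau))$.

Errors are measured in the maximum norm on $\Omega_T$. Let $r_\epsilon$ and $W_\epsilon$ be the least dimension and the infimal weight that achieve error at most $\epsilon$. Let $r_*=\sup_{\epsilon>0}r_\epsilon$ be the least dimension at which the error can be made arbitrarily small, as in Proposition 2 of [1]. Asymptotics are for $T\to\infty$, and constants may depend on $K$, the target and $\epsilon$.

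Section 2 states the growth laws, and Section 3 gives the bounds behind them. Section 4 discusses earlier work and Section 5 treats examples. All proofs are in the Appendix.

## 2 A Structural Account of Order Effects

**Effect families.** *Free* profiles $\psi_{ld}$ are arbitrary. They form the time-bounded family of [1] with window $T$. A window that stays fixed cannot express any nonconstant order effect for large $T$, since the model is constant once all lags exceed it. *Decay* profiles are $\psi(s)=\alpha_0+\alpha_1\lambda^s$ with $0<\lambda<1$, the time-unbounded family of [1].

### 2.1 Two Exponents

A *probe* $\gamma$ is an ordered list of *chains*, which are sequences of labels that together partition $\{1,\dots,K\}$. The first label of a chain is its *root* and the others are *leaves*. Let $|\gamma|$ be the number of leaves. A *pair probe* has no chain longer than two.

Give each leaf $j$ a sign $\sigma_j$. In each chain, start from the root and append the leaves in turn, on the right if $\sigma_j=+1$ and on the left otherwise. Concatenating the results gives a word $w(\gamma,\sigma)$. The *contrast* of $f$ is

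$$\partial_\gamma f=2^{-|\gamma|}\sum_\sigma\Big(\prod_j\sigma_j\Big)f(w(\gamma,\sigma)).$$

Define

$$h=\max\{|\gamma|:\partial_\gamma f\ne0\},\qquad m=\max\{|\gamma|:\partial_\gamma f\ne0,\ \gamma\text{ a pair probe}\}.$$

A nonconstant $f$ changes under some adjacent swap, so $1\le m\le\lfloor K/2\rfloor$ and $m\le h\le K-1$.

**Proposition 1.**

1. The least degree of $f$ as a polynomial in the comparisons $s_{ab}=\operatorname{sgn}(\tau_b-\tau_a)$ is $h$.
2. If all pair probes with $k+1$ leaves have zero contrast, then $f$ is exactly a free model of dimension $O(T^k)$.

### 2.2 Representation Power

**Theorem 1.** *Let $f$ be a nonconstant order effect. Fix $\epsilon>0$, at most a quarter of the smallest nonzero $|\partial_\gamma f|$. Put $\kappa=\max\{2m,\ 2h/\lceil\log_2(h+1)\rceil\}$. Then:*

| | Free profiles | Decay profiles |
|---|---|---|
| $r_*$ | $\Theta(T^m)$ | $\Theta(T^h)$ |
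| $W_\epsilon$ | $\Theta(\log^hT)$ | $e^{\Theta(T)}$ |
| $r_\epsilon$ | $\Omega(\log^\kappa T)$ and $O(\log^{2h+1}T)$ | $\Omega(T)$ and $O(T\log^{2h+1}T)$ |

*The free upper bounds on $W_\epsilon$ and $r_\epsilon$ are attained together by sinusoidal profiles $\cos(\omega s+\theta)$.*

We next let the target depend on timing as well as order. Consider a state recursion $\eta^t=A_{d^t}\eta^{t-1}$ with $\eta^0=\beta$ and output $\phi^{\mathsf T}\eta^t$. The matrices $A_1,\dots,A_K$ are arbitrary. The idle transition $A_0$ is invertible, and the unit starts at rest, meaning $A_0\beta=\beta$. The output is $F(\tau)=P_{w(\tau)}(\tau)$, where

$$P_w(\tau)=\phi^{\mathsf T}B_{w_1}(\tau_{w_1})\cdots B_{w_K}(\tau_{w_K})\beta,\qquad B_d(s)=A_0^sA_dA_0^{-s-1}.$$

Each $P_w$ is defined on all of $\mathbb Z^K$. Apply contrasts to the map $w\mapsto P_w$. Let $m$ be the largest number of leaves in a pair probe with $\partial_\gamma P\not\equiv0$, or $0$ if there is none.

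**Theorem 2.** *For the target $F$ and free profiles, $r_*=\Theta(T^m)$, and the upper bound is attained with zero error. If the powers of $A_0$ are bounded, any fixed accuracy is attained by sinusoidal profiles with dimension $O(\log^{2K-1}T)$ and weight $O(\log^{K-1}T)$.*

**Notes.** The lower bounds already hold for one unit and one history. Applying the upper bounds to basis vectors in place of $\phi$ and $\beta$ gives profiles shared by all units and histories.

Schedules that omit some interventions cost only a constant factor. In [1], an absent intervention contributes the factor $1$. The zero profile therefore acts as the indicator $\iota_d$ that $d$ is absent. The product $\prod_{d\in S}(\psi_d-\iota_d)\prod_{d\notin S}\iota_d$ isolates the schedules that use exactly $S$, and it expands into at most $2^K$ admissible products.

**Interpretation: commutators.** When $A_0=I$, a contrast is a multiple of $\phi^{\mathsf T}C_1C_2\cdots\beta$. Here a chain $(a,b,c,\dots)$ contributes the nested commutator $C=[\cdots[[A_a,A_b],A_c],\cdots]$. Thus $h$ counts all the brackets that the outcome can detect at once, while $m$ counts those placed side by side. A free model pays a factor $T$ only for the latter. A decay model pays it for every bracket.

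## 3 Constructions and Lower Bounds

### 3.1 Algorithm: Sampling Frequencies

To approximate $f$, expand it in comparisons, replace each comparison by its finite Fourier series, and sample frequencies in proportion to their coefficients.

**Proposition 2.**

1. Suppose a real target equals a finite sum $\sum_\xi b_\xi e^{i\xi\cdot\tau}$ on $\Omega_T$, with $\sum|b_\xi|\le B$ and $1\le B\le T$. Any fixed accuracy is attained by a sinusoidal model of dimension $O(B^2\log T)$ and weight $O(B)$. It is also attained by a decay model of dimension $O(TB^2\log T)$.
2. An order effect has such an expansion with $B=O(\log^hT)$.
3. For an order effect and decay profiles, $r_*=O(T^h)$ and $W_\epsilon\le e^{O(T)}$.

### 3.2 Lower Bounds from a Single Contrast

**Proposition 3.** *Let $\partial_\gamma f\ne0$, and let the longest chain of $\gamma$ have $L\ge2$ labels. Every free model with error at most $|\partial_\gamma f|/2$ satisfies*

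$$W=\Omega(\log^{|\gamma|}T),\qquad r=\Omega\big((\log T)^{2|\gamma|/\lceil\log_2L\rceil}\big).$$

**Proposition 4.** *For decay profiles and a nonconstant order effect:*

1. $r_*=\Omega(T^h)$.
2. Let $|\gamma|=1$, $\Delta=|\partial_\gamma f|>0$ and $N=\lfloor T/2\rfloor-K\ge9$. Every model with error $\epsilon<\Delta/3$ has $r>N/6$ and $W\ge(\Delta-3\epsilon)\,4^{\lfloor(N-3)/6\rfloor}$.

The proof of Proposition 3 has a consequence outside causal inference. For a polynomial $P(x)=\sum_{j_1\le\dots\le j_K}c_jx_{j_1}\cdots x_{j_K}$ on $\mathbb C^T$, let

$$L_P(x^{(1)},\dots,x^{(K)})=\sum_{j_1\le\dots\le j_K}c_jx^{(1)}_{j_1}\cdots x^{(K)}_{j_K}.$$

Let $C(K,T)$ be the supremum of $\|L_P\|/\|P\|$ over $P\ne0$ and over 1-unconditional norms on $\mathbb C^T$. Defant and Schlüters [2] initiated its study. Marceca [3] proved $C(K,T)\le(cK)^K\log^{K-1}T$, and a lower bound with exponent about $K/2$.

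**Corollary 1.** *For fixed $K$, $C(K,T)=\Theta(\log^{K-1}T)$. The lower bound holds for the maximum norm.*

## 4 Further Related Work

For $K=2$ and free profiles, Theorem 1 reduces to known facts. The logarithmic weight, and the use of the Hilbert kernel to prove it, go back to Kwapień and Pełczyński [4]. The bounds $\log^2T$ and $\log^3T$ on approximate rank appear in Alon et al. [5]. Galuppi and Santarsiero [6] give an $O(T^{K-2})$ rank bound, for $K\ge3$, on signature tensors of piecewise linear paths. One of these tensors agrees on $\Omega_T$ with the indicator of a prescribed order.

The algebra in Proposition 1 is not new, and we prove it for completeness. Degree in comparisons is the filtration of Varchenko and Gelfand [7], and the pairing of paths with nested brackets appears in Sinha [8]. The argument for part 2 is a form of Maltsev's description of the identities of triangular matrices [9]. Frequency sampling is Maurey's method.

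Proposition 4(2) rests on a discrete analogue of the Bernstein inequality of Borwein and Erdélyi [10]. Ran-Milo et al. [11] showed that real diagonal state space models can need large dimension or exponentially large parameters for impulse responses that complex ones express cheaply. Here a similar obstruction applies to every nonconstant order effect.

Heo et al. [12] relate the depth of sequence models to classes of Lie algebras. Pasechnyuk-Vilensky [13] studies identification and planning with order-sensitive interventions. To our knowledge, growth laws covering all order effects of three or more interventions have not been given before.

## 5 Examples

| Order effect | $m$ | $h$ |
|---|---|---|
| A nonzero linear combination of the $s_{ab}$, $a<b$ | $1$ | $1$ |
| Latest intervention wins: $f(w)=v_{w_1}$, $v$ nonconstant | $1$ | $K-1$ |
| Indicator of one prescribed order | $\lfloor K/2\rfloor$ | $K-1$ |

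In the second row, a second pair cannot affect the first letter. A single chain beginning $(a,b)$ has contrast $2^{1-K}(v_a-v_b)$. In the third row, any probe that spells the prescribed word has contrast $2^{-|\gamma|}$.

**Latest intervention wins.** Representing this rule takes $\Theta(T)$ free dimensions but $\Theta(T^{K-1})$ decay dimensions. Every split of the labels into rows and columns gives a matrix of approximate rank $O(\log^3T)$, because one only has to compare the smallest lags on the two sides. Yet the free model needs $\Omega\big((\log T)^{2(K-1)/\lceil\log_2K\rceil}\big)$ dimensions at fixed accuracy. For $K\ge6$, this exceeds what any single such matrix requires.

**A year of daily data.** Take $K=2$, $T=365$, $f=s_{12}$ and $\epsilon=1/4$. A decay model needs at least 31 dimensions and weight at least $4^{28}>7\times10^{16}$. The sinusoidal expansion (1) in the Appendix is exact and has weight below 10.

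## 6 Conclusion

**Findings.** Commuting modules can express order, at a cost governed by two integers. At fixed accuracy, the shape of the profiles matters far more than commutativity. Exponential decay forces exponentially large terms that must cancel, while sinusoidal profiles need only polylogarithmic dimension and weight.

**Limitations.** We determine $r_\epsilon$ only within the stated ranges. In particular, the gap between $\log^2T$ and $\log^3T$ for $K=2$ remains. The results concern fixed $K$ and worst-case error at a fixed history. Average error may be smaller, for instance when past outcomes reveal the order.

**Future work.** It is open whether the factor $\lceil\log_2(h+1)\rceil$ can be removed from $\kappa$, and whether the weight has an integer exponent for every recursion with bounded idle dynamics.

## Appendix: Proofs

For a leaf $j$, let $o_j\in\{1,\dots,K-1\}$ be its position after the root. We use the following observation throughout. Suppose the chains of $\gamma$ occupy disjoint intervals of lags, in the listed order, and the distance to the root strictly increases along each chain. Then $w(\tau)=w(\gamma,\sigma)$, where $\sigma_j$ is the sign of the offset of $j$ from its root.

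### Proposition 1

**Proof of part 1.** On the words $w(\delta,\sigma)$ of a probe $\delta$, a comparison across chains is constant. A comparison within a chain equals $\pm\sigma_j$, where $j$ is the later of the two labels. Hence $\partial_\delta$ annihilates polynomials of degree below $|\delta|$, and $f$ has degree at least $h$.

Call a probe *standard* if each root is the least label of its chain and the roots increase. By cycle notation, there are $K!$ standard probes. For a standard $\gamma$, let $s_\gamma$ be the product of $s_{ab}$ over consecutive labels $a,b$ in its chains. Then $\partial_\gamma s_\gamma=1$.

Suppose $\gamma,\delta$ are standard, $|\gamma|=|\delta|$ and $\partial_\delta s_\gamma\ne0$. Each factor of $s_\gamma$ must then supply a different $\sigma_j$. So each chain of $\gamma$ lies within a chain of $\delta$. The numbers of chains agree, so the label sets and the roots agree too.

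Follow a chain of $\gamma$ from its root. If the positions in $\delta$ ever decreased, there would be an interior local maximum $j$, and both adjacent factors would supply $\sigma_j$. Thus $\gamma=\delta$.

The matrix $[\partial_\delta s_\gamma]$ is therefore triangular with unit diagonal, and the $s_\gamma$ form a basis of the order effects. Expand $f$ in this basis and choose a term $s_\gamma$ of largest degree. Its coefficient equals $\partial_\gamma f$, so $|\gamma|\le h$.

**Proof of part 2.** Take a word $w$ and a set $S$ of at most $k$ labels, called pivots. Let $\chi_{w,S}$ indicate that each pivot is ordered relative to every other label as it is in $w$. Once the lags of the pivots are fixed, $\chi_{w,S}$ is a product of indicators of single lags. It is therefore a free model of dimension at most $T^k$. Among any $k+1$ disjoint pairs, one contains no pivot, so $\chi_{w,S}$ satisfies the same hypothesis as $f$.

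If $f\ne0$, let $w$ be the lexicographically least word with $f(w)\ne0$. This word cannot have $k+1$ disjoint adjacent descents. If it did, the probe that swaps them would involve only $w$ and smaller words, and would have nonzero contrast.

Choose disjoint descents greedily from the left, and make the right label of each a pivot. There are at most $k$ pivots, and every descent contains one. So $w$ increases on each run of non-pivots, and it is the least word in the support of $\chi_{w,S}$. Subtracting $f(w)\chi_{w,S}$ preserves the hypothesis and raises the least word of the support. After at most $K!$ steps nothing remains. $\square$

### Proposition 2

**Proof.** We start with a fact about decay models. Let $\ell_1,\dots,\ell_k$ be real linear forms in $\tau$, and let $p$ be a polynomial of degree at most $n$ in each of its $k$ arguments. As $\delta\downarrow0$,

$$e^{-C\delta\sum_d\tau_d}\;p\Big(\frac{e^{\delta\ell_1}-1}{\delta},\dots,\frac{e^{\delta\ell_k}-1}{\delta}\Big)\longrightarrow p(\ell_1,\dots,\ell_k)$$

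on $\Omega_T$. For large $C$, the left side expands into $(n+1)^k$ multiples of products $\prod_d\lambda_d^{\tau_d}$ with $0<\lambda_d<1$. So $p(\ell_1,\dots,\ell_k)$ is a limit of decay models of dimension $(n+1)^k$.

*Part 1.* Write the target as $\sum_\xi|b_\xi|\cos(\xi\cdot\tau+\theta_\xi)$ with $\xi\in[-\pi,\pi]^K$, and let $B'=\sum|b_\xi|\le B$. Draw $R$ terms independently with probabilities $|b_\xi|/B'$, and give each the coefficient $B'/R$. By Hoeffding's inequality, the error exceeds $\epsilon/2$ somewhere with probability at most $2T^Ke^{-R\epsilon^2/(8B^2)}$. So some $R=O(B^2\log T)$ suffices. Each cosine is a signed sum of $2^{K-1}$ products of sinusoids, which gives the first claim.

Since $|\xi\cdot\tau|\le\pi KT$, each cosine is within $e^{-T}$ of a Taylor polynomial of degree $O(T)$ in $\xi\cdot\tau$. The fact above, with $k=1$, gives the second claim.

*Part 2.* For integers $|u|<T$, the discrete Fourier series of the square wave gives

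$$\operatorname{sgn}(u)=\frac2T\sum_{\substack{0<k<T\\k\text{ odd}}}\cot\Big(\frac{\pi k}{2T}\Big)\sin\Big(\frac{\pi ku}{T}\Big).\tag{1}$$

The $k$th coefficient is at most $4/(\pi k)$, so the coefficients sum to $O(\log T)$. Substitute (1) into the polynomial of Proposition 1(1).

*Part 3.* Each $s_{ab}$ agrees on $\Omega_T$ with a polynomial of degree at most $2T$ in $\tau_b-\tau_a$. Proposition 1(1) and the fact above give $r_*\le K!\,(2T+1)^h$.

For the weight, put $\lambda_k=k/(T+1)$ for $k=1,\dots,T$. Let $\sum_jb_{jk}x^j$ be the Lagrange polynomial of the node $\lambda_k$. Then $\mathbf 1[s=j]=\sum_kb_{jk}\lambda_k^s$ for $0\le s,j<T$, and

$$|b_{jk}|\le\frac{2^{T-1}(T+1)^{T-1}}{(k-1)!\,(T-k)!}\le e^{O(T)}.$$

Finally, $f$ is a combination of at most $T^K$ products of these indicators, with bounded coefficients. $\square$

### Proposition 3

**Proof.** We apply a bounded operator that is large on the target when the labels of each chain share one argument.

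*The operator.* Let $n=\lfloor T/(3K^2)\rfloor$ and $Q=\lfloor n^{1/K}\rfloor$. Give the $c$th chain the window $V_c=\{3n(c-1),\dots,3nc-1\}$, with middle third $I_c$. Let $c(d)$ be the chain containing $d$. Define

$$\tilde G(t)=G\big((Kt_d+d-1)_d\big)\quad\text{for }t\in\prod_dV_{c(d)},$$

and set $\tilde G=0$ elsewhere on $\mathbb Z^K$. These lags are distinct modulo $K$, so they lie in $\Omega_T$ and $\tilde G=O(1)$. Moreover, $\tilde G=\sum_lc_l\prod_d\tilde\psi_{ld}(t_d)$, where $\tilde\psi_{ld}$ is supported on $V_{c(d)}$ and bounded by $\max|\psi_{ld}|$.

For a root, let $H_d$ be the identity. For a leaf, put

$$H_jg(t)=\sum_uk_j(u)g(t+u),\qquad k_j(u)=\frac1u\,\mathbf 1\big[Q^{o_j-1}\le|u|<Q^{o_j}\big].$$

These operators are bounded on $\ell^p(\mathbb Z)$ for $1<p<\infty$, uniformly in $T$. Indeed, Riesz's theorem [14] says that convolution with $1/u$, taken as $0$ at $u=0$, is bounded on $\ell^p(\mathbb Z)$. For a positive integer $R$, the kernel $(1-|u|/R)_+/u$ is an average of modulations of $1/u$, by positivity of the Fejér kernel. It differs from $\mathbf 1[|u|<R]/u$ by a kernel of $\ell^1$ norm at most 2. Each $k_j$ is a difference of two such truncations.

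Let $Z=(H_1\otimes\dots\otimes H_K)\tilde G$. Apply the $\ell^p$ bound one coordinate at a time and use $|V_c|=3|I_c|$. For independent uniform $t_d\in I_{c(d)}$, this gives

$$(\mathbb E|Z(t)|^p)^{1/p}=O(1)\quad\text{for each fixed }1<p<\infty.\tag{2}$$

*The diagonal.* Now let all labels in chain $c$ take one common value in $I_c$, for each $c$. Offsets in the supports of the $k_j$ stay within the windows and strictly increase in size along each chain. The resulting lags therefore have word $w(\gamma,\operatorname{sgn}u)$. Put $\Lambda=\prod_j\|k_j\|_1\ge(2\log Q)^{|\gamma|}$. Since each $k_j$ is odd, the target contributes exactly $\Lambda\,\partial_\gamma f$ to $Z(t)$. The error contributes at most half as much in absolute value. Hence, at every such diagonal point,

$$|Z(t)|=\Omega(\log^{|\gamma|}T).\tag{3}$$

*Weight.* Average over the diagonal. Hölder's inequality and the $\ell^K$ bound give

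$$\mathbb E|Z|\le\sum_l|c_l|\prod_d\Big(\frac1n\sum_{t\in I_{c(d)}}|H_d\tilde\psi_{ld}(t)|^K\Big)^{1/K}=O(W).\tag{4}$$

Together with (3), this proves the weight bound.

*Dimension.* Let $\pi$ be a partition of the labels that refines the chains. Let $Z_\pi$ be the value of $Z$ when each block receives its own independent uniform argument in the corresponding $I_c$. Suppose $\pi'$ splits each block of $\pi$ into at most two parts. We claim that, for even $p$,

$$\|Z_\pi\|_p\le\sqrt r\,\|Z_{\pi'}\|_{2p}.\tag{5}$$

Condition on the arguments of the unsplit blocks. Let $x$ collect the arguments of the first parts and $y$ those of the second parts. Since $Z$ is a sum of $r$ products, its values form a square matrix $M(x,y)$ of rank at most $r$. The entrywise $p$th power of $M$ has rank at most $r^p$. The absolute trace of a matrix is at most its Frobenius norm times the square root of its rank. Therefore

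$$\mathbb E_xM(x,x)^p\le r^{p/2}\big(\mathbb E_{x,y}M(x,y)^{2p}\big)^{1/2}.$$

Averaging over the conditioning and applying Jensen's inequality proves (5).

Start with the chains and $p=2$. After $q=\lceil\log_2L\rceil$ rounds of halving, all blocks are singletons. Equations (3), (5) and (2) give $\log^{|\gamma|}T=O(r^{q/2})$. $\square$

### Corollary 1

**Proof.** The upper bound is Theorem 3.3 of [3]. For the lower bound, use the operators above for the single chain $(1,\dots,K)$. For $x=(x_0,\dots,x_{T-1})$, put $\tilde x_d(t)=x_{Kt+d-1}\mathbf 1[t\in V_1]$ and

$$P(x)=\frac1n\sum_{t\in I_1}\prod_{d=1}^KH_d\tilde x_d(t).$$

As in (4), $|P(x)|=O(1)$ whenever $\|x\|_\infty\le1$.

Let $x^{(d)}$ indicate the indices congruent to $d-1$ modulo $K$. Then $L_P(x^{(1)},\dots,x^{(K)})$ sums the coefficients of the monomials whose residues appear in increasing order. These are exactly the terms in which all offsets are positive. Their sum is $\prod_j(\|k_j\|_1/2)\ge(\log Q)^{K-1}$. $\square$

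### Proposition 4

**Proof of part 1.** Choose $\gamma$ with $h$ leaves and nonzero contrast. Give its chains consecutive windows of length $\lfloor T/K\rfloor$, and fix each root at the midpoint of its window. Let $n=\lfloor T/(8K^2)\rfloor$. For $v\in\{-n,\dots,n\}^h$ and signs $\sigma$, place leaf $j$ at offset $2Kv_j+\sigma_jo_j$ from its root. For large $T$, this defines $\tau(v,\sigma)\in\Omega_T$. Put

$$DG(v)=2^{-h}\sum_\sigma\Big(\prod_j\sigma_j\Big)G(\tau(v,\sigma)).$$

Then $Df(0)=\partial_\gamma f$. If $v\ne0$, choose a chain on which $v$ takes some value $a\ne0$, and let $j$ be its first leaf with $v_j=a$. Flipping $\sigma_j$ moves $j$ past no other label, so $Df(v)=0$. Thus the matrix $[Df(x-y)]$, indexed by $x,y\in\{0,\dots,n\}^h$, is a nonzero multiple of the identity.

A decay model expands into at most $2^Kr$ multiples of exponentials $\prod_d\lambda_d^{\tau_d}$ with positive bases. Each contributes rank at most one to $[DG(x-y)]$. A bound on matrix rank survives limits, so $2^Kr_*\ge(n+1)^h$.

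**Proof of part 2.** Let $(a,b)$ be the two-label chain. Set $\tau_a=z=\lfloor T/2\rfloor$ and $\tau_b=z+u$. Put the labels listed before this chain at the smallest lags, and those listed after it at the largest. For $0<|u|\le N$, the target is $\mu\pm\Delta\operatorname{sgn}(u)$ for a constant $\mu$. The model becomes

$$g(u)=\sum_lc'_l\psi_{lb}(z+u),\qquad\sum_l|c'_l|\max|\psi_{lb}|\le W.$$

We build a functional that is large on a step and small on decay profiles. Define $\rho$ by $\rho(\sinh^23\nu)=\sinh\nu/\sinh3\nu$. A standard hypergeometric identity and Euler's integral [15] give

$$\rho(x)=\tfrac13\,{}_2F_1\big(\tfrac13,\tfrac23;\tfrac32;-x\big)=\tfrac13\,\mathbb E(1+xU)^{-1/3},\qquad U\sim\mathrm{Beta}\big(\tfrac23,\tfrac56\big).$$

This extends $\rho$ continuously to $[-1,\infty)$, with $\rho(-1)=\sin(\pi/6)=1/2$. It also shows that $(-1)^k\rho^{(k)}\ge0$ on $(-1,\infty)$, and that $|\rho^{(k)}|\le k!/3$ on $[0,\infty)$.

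Let $p$ be the polynomial of degree below $n$ that interpolates $\rho$ at nodes $x_1,\dots,x_n\ge0$, counted with multiplicity. By the signs of the derivatives, its Newton form is

$$p(x)=\sum_{k<n}\omega_k\prod_{j\le k}(x_j-x),\qquad\omega_k\ge0.$$

The interpolation remainder $\rho-p$ is nonnegative on $(-1,0)$, so $p(-1)\le1/2$.

Let $S$ be the unit shift and $X=(S^6-2+S^{-6})/4$. Define

$$\mathcal R(g)=g(1)-g(-1)-\big[p(X)(S^3-S^{-3})g\big](0).$$

The absolute coefficients of $x_j-X$ sum to $x_j+1$. So the absolute coefficients of the last term sum to at most $2p(-1)\le1$. That term uses only odd $u$ with $|u|\le6n-3$. Also, $\mathcal R$ annihilates constants. If $6n-3\le N$, it follows that

$$|\mathcal R(g)|\ge2(\Delta-\epsilon)-(\Delta+\epsilon)=\Delta-3\epsilon>0.\tag{6}$$

On $e^{-\nu u}$, the operator $X$ acts as multiplication by $x=\sinh^23\nu$. Hence

$$\mathcal R(e^{-\nu u})=-2\sinh(3\nu)\,\big(\rho(x)-p(x)\big).\tag{7}$$

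For the dimension, suppose $6r-3\le N$. Take $n=r$ and $x_l=\sinh^23\nu_l$, where $e^{-\nu_l}$ is the base of $\psi_{lb}$. Then (7) gives $\mathcal R(g)=0$, contradicting (6).

For the weight, take $n=\lfloor(N-3)/6\rfloor$ and all nodes equal to zero. Then $|\rho(x)-p(x)|\le x^n/3$ for $x\ge0$. Let $\psi(s)=\alpha_0+\alpha_1e^{-\nu s}$. Since $z\ge6n+3$, Eq. (7) gives

$$|\mathcal R(\psi(z+\cdot))|\le\tfrac23|\alpha_1|\Big(\frac{1-e^{-6\nu}}2\Big)^{2n+1}\le\tfrac13\,4^{-n}|\psi(0)-\psi(6)|\le4^{-n}\max|\psi|.$$

Thus $|\mathcal R(g)|\le4^{-n}W$, and (6) completes the proof. $\square$

### Theorem 2

**Proof.** Expanding the matrix product shows that each $P_w$ is a sum of $O(1)$ products of functions of single lags.

*Upper bound.* Choose a basis $e_i$ of the span of the $P_w$ from among them, and write $P_w=\sum_if_i(w)e_i$. Every pair probe with $m+1$ leaves annihilates each $f_i$. By Proposition 1(2), $F=\sum_if_ie_i$ is exactly a free model of dimension $O(T^m)$.

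*Lower bound.* Assume $m\ge1$. Choose a pair probe with $m$ leaves and $J=\partial_\gamma P\not\equiv0$. Use as coordinates the lags $x\in\mathbb Z^m$ of the roots of pairs, the offsets $u\in\mathbb Z^m$ of their leaves, and the lags $z$ of the remaining labels.

Since $A_0$ is invertible, $J$ is an exponential polynomial with nonzero bases. In each coordinate it therefore satisfies a constant-coefficient recurrence, of some fixed order $q$, that can be run in both directions. So $J$ cannot vanish on a box with $q$ consecutive values in every coordinate.

Give the chains disjoint windows of length $\Theta(T)$, in the listed order. Let $u$ range over $\{1,\dots,q\}^m$, and let $z$ range over one box inside its windows. Let $x$ range over $\Omega(T^m)$ disjoint boxes, more than $q$ away from the ends of the windows. By pigeonhole, there are fixed $u,z$ and a set $\mathcal X$ of $\Omega(T^m)$ vectors, all congruent modulo $q+1$, such that $J(x,u,z)\ne0$ for $x\in\mathcal X$.

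For $x,x'\in\mathcal X$, let $M(x,x')$ be the value of $F$ with root lags $x$, leaf lags $x'+u$ and remaining lags $z$. These lags are distinct. Leaf $i$ has a larger lag than its root exactly when $\theta_i=\mathbf 1[x'_i\ge x_i]$ equals one. Expanding in the $\theta_i$ gives

$$M=\sum_{S\subseteq\{1,\dots,m\}}Q_S\prod_{i\in S}\theta_i,$$

where each $Q_S$ is a signed sum of the $P_w$, and the top coefficient is $2^mJ$.

The term indexed by $S$ has matrix rank $O(T^{|S|})$. The top term is triangular in lexicographic order with nonzero diagonal, so its rank is $|\mathcal X|$. Hence $M$ has rank at least $|\mathcal X|-O(T^{m-1})=\Omega(T^m)$. A limit of models of dimension $r$ gives a matrix of rank at most $r$, which proves the bound.

*Fixed accuracy.* Put $\Gamma(u)=A_0^{u-1}$ for $u\ge1$ and $\Gamma(u)=0$ otherwise. On $\Omega_T$,

$$F(\tau)=\sum_w\phi^{\mathsf T}A_0^{\tau_{w_1}}A_{w_1}\prod_{i=2}^K\big[\Gamma(\tau_{w_i}-\tau_{w_{i-1}})A_{w_i}\big]\beta.$$

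If the powers of $A_0$ are bounded, each entry of $A_0^s$ is a finite combination of sequences $\zeta^s$ with $|\zeta|=1$, plus an absolutely summable sequence. On $|u|<T$, a unit impulse has a Fourier expansion with absolute coefficient sum 1. By (1), the step $\mathbf 1[u\ge1]$ has one with absolute coefficient sum $O(\log T)$. So the entries of $A_0^{\tau_{w_1}}$ have coefficient sum $O(1)$, and those of $\Gamma$ have coefficient sum $O(\log T)$. Apply Proposition 2(1) with $B=O(\log^{K-1}T)$. $\square$

### Theorem 1

**Proof.** Every order effect is the output of a recursion with $A_0=I$. Index the state coordinates by words without repeated labels, and start at the empty word. Let $A_d$ prepend $d$, giving zero if $d$ is already present, and let $\phi$ read off $f$. Then $P_w\equiv f(w)$, so Theorem 2 gives $r_*=\Theta(T^m)$ for free profiles.

The other upper bounds are Proposition 2. The remaining free lower bounds follow from Proposition 3, applied to a probe attaining $h$, for which $L\le h+1$, and to a pair probe attaining $m$, for which $L=2$. The decay lower bounds are Proposition 4. $\square$
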